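\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\B{\mathcal{B}}
\def\Id{\mathrm{Id}}
\def\ones{\mathbf{J}}
\def\osc{\operatorname{osc}}
\def\rk{\operatorname{rk}}
\def\av#1{\langle #1\rangle}
\def\step#1{\medskip\noindent\textbf{#1}}

\title{A Note on the Critical Uptime for Consensus Finding\\ in Directed Networks with Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we ask how much of the time the links of a network must work in order to force consensus, if they may fail arbitrarily during the remaining time. We consider the linear continuous-time scheme with weights in $[0,1]$ on a fixed rooted directed graph. If each link is up for at least a fraction $\eps$ of every unit time slot, we prove that the worst-case time needed to halve the disagreement is $\eps^{-\gamma+o(1)}$, where $\gamma$ is a rational number computable from the graph. An uptime decaying like $t^{-\beta}$ forces consensus if $\beta<1/\gamma$, and does not if $\beta>1/\gamma$. The exponent need not be an integer. For directed rings with at least four agents it is $k$ for $2k+1$ agents and $k-1+1/k$ for $2k$ agents, and we determine the halving time up to constant factors.
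\end{abstract}

\section{Introduction}
Agents that keep averaging their states with those of their neighbors will eventually agree, provided that enough information gets through. This mechanism underlies formation control, distributed estimation and many models of flocking. Real links are unreliable, and often one can only guarantee that each of them works for a certain fraction of the time. One would like to know what such a guarantee is worth on a given network.

The classical results \cite{Moreau,RB} give consensus when the topology is connected uniformly in time; see \cite{BCGR} for a recent extension. Uniformity can be dropped if the interactions are reciprocal \cite{HT}, or if their imbalance grows slowly \cite{MG}. Convergence rates in terms of spanning trees were obtained in \cite{AB}, and consensus under arbitrary switching among finitely many matrices was shown to be decidable in \cite{BO}. Haskovec \cite{H} proposed to count only the time spent in one fixed strongly connected topology, and stated that an infinite total time implies consensus. We shall see that this is not enough. (The proof in \cite{H} infers from the convergence of a monotone function that its derivative tends to zero.) However, it suggests a natural question: \emph{how much time in its full topology does a given network need, if all other topologies arise from it by link failures?} The closest result we know is due to Cicolani, Continelli and Pignotti \cite{CCP}. For a more general nonlinear model with delays, they show that an uptime of order $t^{-\beta}$ suffices if $\beta\le 1/h$, where $h$ is the least depth of a spanning tree. They observe that this is optimal for $h=1$ and conservative for directed chains, and leave open the question of optimality for general rooted graphs.

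In this note we determine the critical value of $\beta$ for every rooted graph, for the linear model without delays. Its reciprocal $\gamma$ is the largest value of finitely many linear programs. In general it is not a graph distance: the directed rings with $4,5,6,7,8$ agents have $\gamma=\frac32,2,\frac73,3,\frac{13}4$, whereas $h=3,4,5,6,7$. The proof shows that any pattern of failures can be replaced, at a subpolynomial cost, by boundedly many nested periodic loops. It uses the standard representation of averaging by coalescing random walks, and Simon's factorization forests \cite{Simon}, which were applied to probabilistic automata in \cite{FGO}. The two are connected by a noise stability estimate, whose proof is in the spirit of the induction on width for branching programs \cite{BV}. Noise stability of the time-homogeneous voter model was studied in \cite{AABP}.

\section{Problem statement}
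Let $G$ be a directed graph without loops, with nodes $1,\dots,N$, $N\ge2$, and set of links $E$. A link $(i,j)$ means that agent $i$ can listen to agent $j$. Let $d(i,j)\le\infty$ be the length of a shortest directed path from $i$ to $j$. We assume that $G$ is \emph{rooted}, i.e., some node can be reached from all nodes. A \emph{schedule} is a family of measurable weights $g_{ij}:[0,\infty)\to[0,1]$, $(i,j)\in E$. The states $\xi_i\in\mathbb R$ are the absolutely continuous solutions of
\begin{equation}\label{scheme}
 \dot\xi_i=\sum_{j:\,(i,j)\in E} g_{ij}(t)(\xi_j-\xi_i).
\end{equation}
The disagreement $\osc\xi=\max_i\xi_i-\min_i\xi_i$ is nonincreasing. The schedule \emph{achieves consensus} if $\osc\xi(t)\to0$ for every initial datum.

\begin{defin}
Let $\eps_n\in(0,1]$, $n=0,1,\dots$. A schedule has \emph{uptime} $(\eps_n)$ if $\int_n^{n+1}g_{ij}\,dt\ge\eps_n$ for all $n$ and all links. It is an \emph{on--off schedule} with this uptime if the weights are piecewise constant, take values in $\{0,1\}$, and all equal $1$ on each $[n,n+\eps_n)$.

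The \emph{halving time} $T(\eps)$ is the least integer $T$ such that $\osc\xi(T)\le\frac12\osc\xi(0)$ for all initial data and all schedules with constant uptime $\eps$.
\end{defin}

Throughout, $\eps$ is small, the constants $c,C>0$ depend only on $G$, matrix inequalities are entrywise, and $\ones$ is the matrix of ones. For a stochastic matrix $P$ we use Dobrushin's coefficient
\[
\delta(P)=\tfrac12\max_{p,q}\|P(p,\cdot)-P(q,\cdot)\|_1 .
\]
It is convex and submultiplicative. It is the best constant in $\osc(P\xi)\le\delta\osc\xi$, and also in $\|\sigma P\|_1\le\delta\|\sigma\|_1$ for row vectors $\sigma$ with zero sum.

We have $\xi(T)=P\xi(0)$, where $P$ is the transition matrix over $[0,T]$ of a \emph{walker} that jumps from $i$ to $j$ at rate $g_{ij}(T-t)$. Time reversal over an integer horizon preserves constant uptime, so we may work with the walker's rates, again called $g_{ij}$. In one unit slot the walker stays put with probability at least $e^{-N}$, and moves to any given neighbor with probability at least $e^{-N}\eps$. Following paths to a root, and considering on the other hand the weights $g_{ij}\equiv\eps$, we get
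\begin{equation}\label{apriori}
 c\,\eps^{-1}\le T(\eps)\le C\eps^{1-N}.
\end{equation}

Let $\sigma(t)$ be the difference of the laws of two walkers, $\sigma^\pm$ its positive and negative parts, and $W(t)=\|\sigma(t)\|_1$. Then $W$ is nonincreasing and
\begin{equation}\label{persist}
 \sigma_i^\pm(t)\ge e^{-N(t-s)}\sigma_i^\pm(s)-\bigl(W(s)-W(t)\bigr),\qquad s\le t .
\end{equation}
Indeed, if $X^\pm$ denotes the evolution of $\sigma^\pm(s)$ up to time $t$, then $\sigma^\pm(t)=X^\pm-\min(X^+,X^-)$ and $W(s)-W(t)=2\|\min(X^+,X^-)\|_1$.

\section{Main result}
\begin{theorem}\label{thm:main}
For every rooted graph $G$ there is a rational number $\gamma\in[1,N-1]$, computable from $G$, such that for all small $\eps$
\begin{equation}\label{main}
 c\,\eps^{-\gamma}|\log\eps|^{1-\gamma}\le T(\eps)\le\eps^{-\gamma}\exp\bigl(C\sqrt{|\log\eps|}\bigr).
\end{equation}
The lower bound is realized by on--off schedules.

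Moreover, let $\eps_n=(1+n)^{-\beta}$ with $\beta>0$. If $\beta<1/\gamma$, every schedule with uptime $(\eps_n)$ achieves consensus. If $\beta>1/\gamma$, some on--off schedule with this uptime does not.
\end{theorem}

\begin{proof}
We define $\gamma$ in Step 1 and prove the lower bound in Step 2. Steps 3--6 reduce an arbitrary slow schedule to one of the patterns defining $\gamma$, and Step 7 concludes.

\step{Step 1: Definition of the exponent.}
Consider nonempty words over the alphabet $E\cup\{\circ\}$. For $a=(i,j)$, let $D_a$ be the map that sends $i$ to $j$ and fixes the other nodes, and let $D_\circ=\Id$. We identify maps with stochastic $0$--$1$ matrices. Whenever matrices $P_a$ are assigned to the letters, we write $P_w=P_{a_1}\cdots P_{a_n}$ for $w=a_1\cdots a_n$. In particular, this defines $D_w$. The \emph{type} of a word is the matrix given by
\begin{align*}
 \tau(a)_{ij}&=\min\bigl\{N,\ \min_k\,[d(i,k)+d(D_a(k),j)]\bigr\},\\
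 \tau(uv)_{ij}&=\min\bigl\{N,\ \min_k\,[\tau(u)_{ik}+\tau(v)_{kj}]\bigr\}.
\end{align*}
It counts, up to $N$, the extra jumps needed to get from $i$ to $j$ while the word is read. Thus $\tau(w)_{ij}=0$ exactly when $j=D_w(i)$. The types form a finite semigroup $\Sigma$. For $\tau\in\Sigma$, fix a shortest word $z_\tau$ of this type and put $Z_\tau(x)=(x^{\tau_{ij}})_{i,j}$. Note that $Z_\tau Z_{\tau'}\le NZ_{\tau\tau'}$ for $0\le x\le1$.

A \emph{template} is a pair $(w,M)$, where $w=w(m)$ is a word depending on a tuple $m$ of positive integers, and $M(x,m)$ is a matrix of polynomials with nonnegative integer coefficients, built as follows. The templates of depth $0$ are the pairs $(z_\tau,Z_\tau)$. Those of depth at most $h+1$ arise from those of depth at most $h$ by two operations.
\begin{itemize}
\item \emph{Product.} Concatenate the words and multiply the matrices of one, two or three templates with separate parameters.
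\item \emph{Loop.} Take a template $(u,M_u)$ and an idempotent $\tau\in\Sigma$ with $D_{z_\tau}=D_u$. Write $z=z_\tau$, $Z=Z_\tau$, and let $R$ be the image of $D_u$, which is also its set of fixed points. Obtain $Q$ from $ZM_uZ$ by keeping the entries $(r,r')$ with distinct $r,r'\in R$ and setting the others to zero. With a new parameter $\mu$, put
\begin{equation}\label{loop}
 w=z^N(uz^N)^\mu,\qquad M=\sum_{j=0}^{N-1}Z(\mu Q)^jZ+\mu x^N\ones .
\end{equation}
\end{itemize}
By induction, $D_w$ does not depend on $m$, we have $M(0,m)=D_w$, and the length $|w(m)|$ is a polynomial with nonnegative integer coefficients.

Call a template \emph{admissible} if its depth is at most $9|\Sigma|$ and $D_w$ has at least two fixed points. These form a finite, computable list, which is nonempty because $D_\circ=\Id$. For each of them and each monomial $m^\alpha$ of $|w(m)|$, consider the linear program
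\begin{equation}\label{LP}
\begin{gathered}
 \text{maximize }\alpha\cdot s\text{ over vectors }s\ge0,\text{ subject to}\\
 \alpha'\cdot s\le b\quad\text{for every monomial }x^bm^{\alpha'}\text{ occurring in }M .
\end{gathered}
\end{equation}
We define $\gamma$ as the largest of the values of these programs.

\step{Step 2: Slow schedules.}
We first show that, for stochastic matrices $P_a$, for $0<x\le1$ and for templates of depth at most $9|\Sigma|$,
\begin{equation}\label{dom}
 P_a\le CZ_{\tau(a)}(x)\ \text{ for all }a\quad\Longrightarrow\quad P_{w(m)}\le C'M(x,m).
\end{equation}
We use induction on the depth; only loops need an argument. Run the Markov chain along the word \eqref{loop}. In each of the $\mu+1$ factors $z^N$, mark the end of the first copy of $z$ after which the chain is in $R$. Each copy ends outside $R$ with probability $O(x)$, so some mark is missing with probability $O(\mu x^N)$. For $n\le N$ and $n\ge1$ we have $P_{z^n}\le CZ$, and $Z(r,r)=1$ for $r\in R$. Hence the transitions from the start to the first mark, and from the last mark to the end, are bounded by $CZ$. Likewise, given the past, a transition from $r$ at one mark to $r'\ne r$ at the next has probability at most $CQ(r,r')$. Erasing the cycles from the sequence of marked positions leaves $j<N$ such transitions, whose times can be chosen in at most $\mu^j$ ways. A union bound and the strong Markov property give \eqref{dom}.

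Now put
\begin{equation}\label{eta}
 \ell=\lceil N|\log\eps|\rceil,\qquad \eta=\eps\ell .
\end{equation}
Realize the letter $a$ by $\ell$ unit slots in which the link $a$ (if $a\neq\circ$) is always on, while the others are on only during the obligatory fraction $\eps$. Let $P_a$ be the transition matrix. Generate the jumps by a Poisson clock on each link. The clock of $a\in E$ fails to ring with probability $e^{-\ell}\le\eta^N$. If it rings, or if $a=\circ$, then going from $i$ to $j$ requires at least $\tau(a)_{ij}$ rings of other clocks. Thus $P_a\le CZ_{\tau(a)}(\eta)$.

Take one of the programs \eqref{LP}, a feasible $s$, and fixed points $p\ne q$ of $D_w$. For $\eta\le y\le1$ choose $m_l=\lceil y^{-s_l}\rceil$. Every monomial of $M$ satisfies $\eta^bm^{\alpha'}\le C(\eta/y)^b$, so \eqref{dom} gives $P_w\le C(D_w+(\eta/y)\ones)$. We obtain a piece of an on--off schedule with uptime $\eps$ such that
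\begin{equation}\label{slow}
 P_w(p,p),\,P_w(q,q)\ge1-C\eta/y,\qquad\text{duration}\ \ge\ \ell\,y^{-\alpha\cdot s}.
\end{equation}
If $y$ is a large constant multiple of $\eta$, then $\delta(P_w)>\frac12$, whence $T(\eps)\ge c\,\ell\eta^{-\alpha\cdot s}$. By \eqref{apriori}, $\alpha\cdot s\le N-1$. So all the programs are bounded, and $\gamma$ is attained, rational and computable. The lower bound in \eqref{main} follows.

\step{Step 3: From schedules to words.}
Put
\[
 B=\sqrt{|\log\eps|},\qquad U=(N+2)B,\qquad \rho=e^{-2NU},\qquad
 T'=\Bigl\lfloor\frac{T(\eps)-1}{\lceil1/\rho\rceil}\Bigr\rfloor .
\]
By \eqref{apriori}, $\eps^{-1/2}\le T'\le\eps^{-N}$. Let $L=\sum_{a\in E}(D_a-\Id)$ and $\eps_1=\eps e^{-2N-2B-2}/B$. The matrix $(\Id-\eps_1L)^{-1}$ is stochastic. We claim that there are letters $a_1,\dots,a_{T'}$ with
\begin{equation}\label{word}
 \delta\Bigl(\prod_{n=1}^{T'}D_{a_n}(\Id-\eps_1L)^{-1}\Bigr)\ge\frac34 .
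\end{equation}

Some schedule with uptime $\eps$ has $\delta>\frac12$ over $[0,T(\eps)-1]$. By submultiplicativity, it has $\delta\ge2^{-\rho}\ge1-\rho$ over some window of $T'$ slots. Shift this window to $[0,T']$ and extend the walker's rates by $1$ afterwards. For two suitable starting nodes, $W(0)=2$ and $W(T')\ge2-2\rho$. For $0\le n\le T'$ let
\[
 t_n=n/B,\qquad r_n=e^{NU}\bigl(W(t_n)-W(t_n+U)\bigr)+\eps^{N+1}.
\]
Since $t_n+U\le T'$, we have $\sum_nr_n\le2\rho e^{NU}(UB+1)+2\eps=o(1)$.

We smooth in time by $\av f(t)=\int_0^\infty Be^{-Bu}f(t+u)\,du$. Note that
\begin{equation}\label{shift}
 \av f(t+u)\le e^{Bu}\av f(t)\qquad\text{for }f\ge0,\ u\ge0 .
\end{equation}
Fix $n$ and a link $a=(i,j)$. By \eqref{persist}, one of the functions $\sigma_i^\pm$ is at most $r_n$ throughout $[t_n,t_n+U]$. Let $f$ be the other one. The uptime condition and \eqref{persist} give
\[
 \int_s^{s+2}fg_{ij}\,dt\ge\eps e^{-2N}f(s)-2r_n,\qquad t_n\le s\le t_n+U-2 .
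\]
In an average taken at $t\in[t_n,t_{n+1}]$, the times beyond $t_n+U-2$ have weight at most $e^{-B(U-3)}\le r_n$. Averaging the last inequality and using \eqref{shift}, we find $2e^{2B}\av{fg_{ij}}(t)\ge\eps e^{-2N}\av f(t)-O(r_n)$. Using \eqref{shift} again,
\[
 \eps_1\av f(t_{n+1})-O(r_n)\le\int_{t_n}^{t_{n+1}}\av{fg_{ij}}\,dt\le\frac eB\av f(t_n).
\]
Hence there is $\pi_{n,a}\in[0,e/B]$ with
\[
 \int_{t_n}^{t_{n+1}}\av{\sigma_ig_{ij}}\,dt=\pi_{n,a}\av{\sigma_i}(t_n)+\eps_1\av{\sigma_i}(t_{n+1})+O(r_n).
\]
The left-hand side is the flow of $\av\sigma$ through the link $a$. Put $\pi_{n,\circ}=1-\sum_{a\in E}\pi_{n,a}\ge0$. Summing over the links, we obtain
\[
 \av\sigma(t_{n+1})=\av\sigma(t_n)\Bigl(\sum_a\pi_{n,a}D_a\Bigr)(\Id-\eps_1L)^{-1}+O(r_n).
\]
The vector $\av\sigma(0)$ has zero sum and norm at most $2$, while $\|\av\sigma(t_{T'})\|_1\ge\av W(t_{T'})-O(r_{T'})=2-o(1)$. So the product of these $T'$ stochastic matrices has $\delta=1-o(1)$, and \eqref{word} follows by convexity.

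\step{Step 4: Few letters are pivotal.}
In this step we consider a bounded interval $\I_0$ carrying finitely many fixed letters at distinct instants. Further letters are added by a Poisson process $\Pi$ on $\I_0\times E$ of constant rate, with intensity measure $\nu$. Let $n\ge3$ bound both the number of fixed letters and the total mass of $\nu$. For an interval $\I\subset\I_0$, let $F_\I$ be the composition of the maps $D_a$ in $\I$, and let $\rk F_\I$ be the size of its image. A point is \emph{pivotal} for $\I$ if deleting it from $\Pi$, or inserting it, changes $F_\I$. Put
\[
 S(\I)=\#\{\omega\in\Pi\text{ pivotal for }\I\}+\nu\{\omega\notin\Pi\text{ pivotal for }\I\},
\]
and let $S^*(\I)$ be the supremum of $S$ over the subintervals of $\I$. We claim that
\begin{equation}\label{piv}
 \E S^*(\I_0)\le C(\log n)^C .
\end{equation}
A point pivotal for $\I$ is pivotal for each subinterval containing it, so $S^*$ is subadditive. Almost surely, $S^*$ is unchanged by adding or removing the endpoints of a given interval. Also $\E S^*(\I_0)^2=O(n^2)$.

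Call a quantity \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in the data, and let $\Lambda=\lceil\log^2n\rceil$. We prove by downward induction on $r$ that
\begin{equation}\label{ind}
 \Prob(\rk F_\I\ge r)\ge\tfrac12\quad\Longrightarrow\quad\Prob\bigl(S^*(\I)>\Lambda^{C_r}\bigr)\text{ is negligible}.
\end{equation}
The case $r=1$ gives \eqref{piv}. For $r=N$ the hypothesis forces $\nu(\I\times E)\le\log2$, since any Poisson letter lowers the rank, and the conclusion is clear.

Let $r<N$ and let $\I$, which we may take open, satisfy the hypothesis. Cut it from left to right into deterministic pieces $(s,t]$, where $t$ is maximal subject to $\Prob(\rk F_{(s,t)}>r)\ge\frac12$. The induction hypothesis applies to the interior of each piece. Each piece but the last has rank at most $r$ with probability at least $\frac12$. It therefore contains a fixed letter or has intensity at least $\log2$, so there are $O(n)$ pieces. Group them into consecutive blocks $\B_1,\dots,\B_k$ of $\Lambda$ pieces, the last block possibly shorter. With $K=\Lambda^{C_{r+1}+1}$ we have, outside an event of negligible probability,
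\[
 S^*(\B_l)\le K\quad(l\le k),\qquad \rk F_{\B_l}\le r\quad(l<k).
\]
For $1<l<k-1$ let $\J_l=\B_{l-1}\cup\B_l\cup\B_{l+1}$ and $A_l=\{\rk F_{\J_l}<r\}$. Let $S_l\le S^*(\B_l)$ be the contribution of the points of $\B_l$ to $S(\J_l)$. Within a residue class of $l$ modulo $3$, the $\J_l$ are disjoint, so $\prod(1-\Prob(A_l))\ge\frac12$. Thus $\sum_l\Prob(A_l)\le3\log2$.

The key observation is the following. Suppose that $F_{\B_{l\pm1}}$ have rank at most $r$, and that two configurations differ by one point of $\B_l$ and both lie outside $A_l$. Then they have the same $F_{\J_l}$. Indeed, in both of them $F_{\B_l\cup\B_{l+1}}$ maps the image of $F_{\B_{l-1}}$ bijectively onto the image of $F_{\B_{l+1}}$. The $r$ trajectories occupy distinct nodes, so one letter affects at most one of them. But two bijections between the same finite sets cannot differ in exactly one place.

We combine this with the Mecke formula \cite[Theorem 4.1]{LP},
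\[
 \E\sum_{\omega\in\Pi}\phi(\omega,\Pi\setminus\{\omega\})=\int\E\phi(\omega,\Pi)\,\nu(d\omega),\qquad\phi\ge0 .
\]
It bounds pivotal deletions outside $A_l$ by pivotal insertions in $A_l$, and pivotal insertions outside $A_l$ by pivotal deletions in $A_l$. Consequently, up to negligible terms (estimated by Cauchy--Schwarz),
\[
 \E S_l\le2\E[S_l;A_l]\le2K\Prob(A_l).
\]
The variables $\min(S_l/K,1)$ therefore have bounded total mean, and they are independent within each residue class. The sum over a class thus has a bounded exponential moment, so $\sum_lS_l\le3K\Lambda$ except with negligible probability. Finally, of the blocks meeting a subinterval of $\I$, all but at most four have $\J_l$ defined and contained in it. Hence $S^*(\I)\le3K\Lambda+4K$ except with negligible probability, proving \eqref{ind}.

\step{Step 5: A stable word.}
For $0<x\le1$ let $H_x=\E\exp(x\Theta L)$, where $\Theta$ has the Gamma law with shape $\frac12$ and rate $1$. This matrix is stochastic, $H_x^2=(\Id-xL)^{-1}$, and $H_x(i,j)\ge cx^{d(i,j)}$ if $d(i,j)<\infty$. In this step and the next, we assign to the letters the matrices $P_a=H_xD_aH_x$. Call a word \emph{stable} if
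\[
 P_v(i,D_v(i))\ge\tfrac34\qquad\text{for every contiguous factor }v\text{ and every node }i .
\]
We claim that, for some $x\in[\eps e^{-CB},\eps]$, there is a stable word $v$ with $cT'\le|v|\le x^{-N}$ such that $D_v$ has two fixed points.

Place the letters from \eqref{word} on a line, each followed by an independent exponential gap of mean $1$. Add an increasing family of Poisson processes $\Pi_s$, $0\le s\le1$, with independent increments in $s$ and rate $s\eps_1$ per link. For $s=1$ the mean of the total map is the product in \eqref{word}. By convexity, this map is nonconstant with probability at least $\frac34$.

Let $S^*_s$ be the quantity from Step 4 for $\Pi_s$ and the whole interval. Put $Y=\int_{1-\theta}^1S_s^*\,ds/s$, where $\theta=|\log\eps|^{-C}$. If $C$ is large, then \eqref{piv}, applied conditionally on the gaps, gives $\E Y=o(1)$. As $s$ increases, any map $F_\I$ changes at rate at most $S_s^*/s$. So, given the gaps and $\Pi_{1-\theta}$, the probability that $F_\I$ differs for $s=1-\theta$ and $s=1$ is at most the conditional mean of $Y$, for every $\I$.

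Let $\tilde w$ be the word spelled by the fixed letters and $\Pi_{1-\theta}$. Let $\mathcal F$ record $\tilde w$ and which of its letters are the fixed ones. Given $\mathcal F$, the gaps following the letters of $\tilde w$ are independent exponentials of rate $\kappa=1+(1-\theta)\eps_1|E|$. Using independent Beta$(\frac12,\frac12)$ proportions, split each gap into two independent Gamma variables of shape $\frac12$. Consider the interval between two splitting points, containing a factor $v$ of $\tilde w$. Its map is $D_v$ for $s=1-\theta$. For $s=1$, its conditional mean given $\mathcal F$ is $P_v$, with $x=\theta\eps_1/\kappa$. Therefore
\[
 P_v(i,D_v(i))\ge1-\E[Y|\mathcal F]
\]
for all factors $v$ not containing the first letter. With probability at least $\frac34-5\E Y>0$, we have $\E[Y|\mathcal F]\le\frac14$ and $D_{\tilde w}$ is nonconstant. The letters number $2,\dots,T'$ of such a $\tilde w$ form a stable word, along which two trajectories stay distinct. Cut it into $N^2$ nearly equal parts. The ordered pair of positions is the same at two of the $N^2+1$ cut points, and the factor between them is the required $v$.

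\step{Step 6: From stable words to templates.}
Simon's theorem \cite{Simon} states that, for any morphism from nonempty words to a finite semigroup $\Sigma$, every word has a factorization tree of height at most $9|\Sigma|$. The leaves of this tree are the letters, and every inner vertex is the concatenation of its children. If there are more than two children, they all have the same idempotent image. We apply this to the morphism $\tau$.

Write $A\preceq A'$ for $A\le|\log x|^CA'$. All words in this step are stable and have length at most $x^{-N}$. Put $\hat P_v=P_v+|v|x^N\ones$. Then
\begin{equation}\label{hat}
 \hat P_u\hat P_v\le C\hat P_{uv},\qquad Z_{\tau(v)}(x)\le C\hat P_v .
\end{equation}
The first bound is immediate, and so is the second for entries with $\tau(v)_{ij}=N$. For the other entries, take a path realizing $\tau(v)_{ij}$. It deviates from the maps $D_a$ at fewer than $N$ letters, which together contribute a probability at least $cx^{\tau(v)_{ij}}$. Each of the at most $N$ remaining stretches contributes at least $\frac34$, by stability.

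We show by induction that if $v$ has a tree of height at most $h\le9|\Sigma|$, then there are a template of depth at most $h$ and parameters $m$ with
\begin{equation}\label{reg}
 D_w=D_v,\qquad |v|\preceq|w(m)|,\qquad M(x,m)\preceq\hat P_v .
\end{equation}
(The template word $w(m)$ is not required to be stable.) For a letter use $(z_\tau,Z_\tau)$, and for two children use a product; both cases follow from \eqref{hat}.

Now let $v=v_1\cdots v_n$, with all $v_l$ of the same idempotent type $\tau$. Classify the children by the dyadic orders of magnitude of $|v_l|$ and of all entries of $\hat P_{v_l}$. There are at most $|\log x|^C$ classes. Choose a class of largest total length, let $\mu$ be its cardinality, and let $u$ be a member. Then $|v|\preceq\mu|u|$. Let $M_u$ be the matrix of the template given by induction for $u$.

If $\mu\le20N$, write $v=v'uv''$ and take the product of that template with a copy of $(z_\tau,Z_\tau)$ in place of each nonempty word among $v',v''$. This satisfies \eqref{reg}.

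If $\mu>20N$, take the loop \eqref{loop} over that template. Only the last property in \eqref{reg} needs proof. We can write $v=y_0y_1\cdots y_{N+1}$, with each factor a nonempty string of children, so that each of $y_1,\dots,y_N$ contains at least $\mu/(10N)$ disjoint triples $t=v_{l-1}v_lv_{l+1}$ with $v_l$ in the chosen class. By \eqref{hat}, each triple satisfies $Q\le ZM_uZ\preceq\hat P_t$.

Fix $y\in\{y_1,\dots,y_N\}$ and distinct $r,r'\in R$. Run the chain along $y$ from $r$, and let $\pi$ be the probability that it is seen at $r'$ at the end of some child. Every string of children fixes $r$ and $r'$, so stability gives
\[
 \tfrac34\pi\le P_y(r,r')\le\tfrac14 .
\]
At the beginning of a triple, the chain is at $r$ and has not yet been seen at $r'$ with probability at least $\frac34-\pi\ge\frac13$. Summing over the triple in which it is first seen at $r'$, we get
\[
 \sum_{t\text{ in }y}P_t(r,r')\le3\pi\le4P_y(r,r').
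\]
The triples have total length at most $|y|$, so $\mu Q\preceq\hat P_y$. Hence, for $0\le j<N$,
\[
 Z(\mu Q)^jZ\preceq\hat P_{y_0}\hat P_{y_1}\cdots\hat P_{y_j}\hat P_{y_{j+1}\cdots y_{N+1}}\preceq\hat P_v .
\]
Since also $\mu x^N\ones\le\hat P_v$, this proves \eqref{reg}.

\step{Step 7: Conclusion.}
Apply \eqref{reg} to the word from Step 5. The resulting template is admissible, and the entries of $M(x,m)$ are at most $K=|\log x|^C$. Because $M(0,m)=D_w$, every monomial $x^bm^{\alpha'}$ of $M$ with $\alpha'\ne0$ has $b\ge1$. Thus $m^{\alpha'}\le(K/x)^b$, which says that $s_l=\log m_l/\log(K/x)$ is feasible in \eqref{LP}. It follows that
\[
 T'\preceq|w(m)|\le C(K/x)^\gamma .
\]
As $T(\eps)\le CT'/\rho$ and $x\ge\eps e^{-CB}$, this is the upper bound in \eqref{main}. Together with \eqref{apriori}, it also gives $\gamma\ge1$.

If $\beta\gamma<1$, then $T((2n)^{-\beta})\le n$ for large $n$. The disagreement is therefore halved on $[n,2n]$, and consensus follows.

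If $\beta\gamma>1$, choose $0<\lambda<1$ with $\lambda\beta\gamma>1$. Fix a program and a vector $s$ attaining $\gamma$, and the corresponding nodes $p,q$. Keep all links on until a large integer time $n_0$. From time $n_k$ run the piece \eqref{slow} with $\eps=n_k^{-\beta}$ and $y=\eta^\lambda$, and let $n_{k+1}$ be its end. Then $n_{k+1}\ge2n_k$. Since the flow of \eqref{scheme} is invertible, we can choose $\xi(0)$ so that $\xi(n_0)$ is the indicator of $p$. Between $n_k$ and $n_{k+1}$, each of $\xi_p,\xi_q$ changes by at most $C(n_k^{-\beta}\log n_k)^{1-\lambda}$. For large $n_0$ these changes sum to less than $\frac14$, and consensus fails.
\end{proof}

\section{The directed ring}
The directed ring has nodes $\mathbb Z/N\mathbb Z$ and links $(i,i+1)$. Here the lower bound in \eqref{main} is the exact order.

\begin{theorem}\label{thm:ring}
For the directed ring with $N\ge4$ agents,
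\[
 \gamma=\begin{cases}k,&N=2k+1,\\ k-1+1/k,&N=2k,\end{cases}
\]
and $T(\eps)$ lies between two constant multiples of $\eps^{-\gamma}|\log\eps|^{1-\gamma}$ for small $\eps$. All schedules with uptime $(1+n)^{-\beta}$, $\beta>0$, achieve consensus if and only if $\beta\le1/\gamma$.
\end{theorem}

\begin{proof}
Let $k=\lfloor N/2\rfloor$ and $k'=N-k$. Take $\ell,\eta$ from \eqref{eta} and put $\zeta=\eta^{(k'-1)/k}\ge\eta$. The asserted order of $T(\eps)$ is $\eps^{-1}\zeta^{1-k}$. We proceed in three steps.

\step{Step 1: Lower bound.}
Divide the walker's time into rounds $n=0,1,\dots$. Round $n$ begins with a pause of length $\zeta/\eps$. Then the link leaving node $n$ has rate $1$ for a time $\ell$, and after that the link leaving node $n+k'$ has rate $1$ for a time $\ell$. All other rates equal $\eps$. These two \emph{pushes} are meant for the walkers started at $0$ and at $k'$, respectively.

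Consider either walker. It jumps at each ring of a slow clock of rate $\eps$, and also when it stands at a pushed node and the extra clock of that push, of rate $1-\eps$, rings. Let $\nu_n$ count the slow rings in round $n$, and $\nu_n'$ those after the pause. These are Poisson variables with means at most $3\zeta$ and $2\eta$. Let $y_n$ be the number of jumps made before round $n$, minus $n$. Call round $n$ \emph{good} if $y_n+\nu_n<k$, $\nu_n'<k'-1$, and the extra clock of the walker's own push rings. As long as all rounds are good, the walker never meets the other push, and
\[
 0\le y_{n+1}\le\max(y_n+\nu_n-1,\nu_n')<k .
\]
Suppose that $n$ is the first bad round and $y_n+\nu_n\ge k$. Iterating this inequality, we find $j\ge0$ such that the rounds with indices in $[n-j-1,n]$ contain at least $k+j$ slow rings. So $n$ is the first bad round with probability at most
\[
 \sum_{j\ge0}\frac{(3(j+2)\zeta)^{k+j}}{(k+j)!}+(2\eta)^{k'-1}+e^{-(1-\eps)\ell}\le C\zeta^k .
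\]
After $n=\lfloor c\zeta^{-k}\rfloor$ rounds the walkers lie, each with probability at least $\frac9{10}$, in the disjoint arcs $[n,n+k)$ and $[n+k',n+N)$. Hence $T(\eps)\ge c\,\eps^{-1}\zeta^{1-k}$.

\step{Step 2: Upper bound.}
Take any schedule with uptime $\eps$ and any two starting nodes. Call a node $i$ \emph{heavy} if $|\sigma_i|\ge1/(2N)$. While $W\ge1$, there are heavy nodes of both signs. Suppose that $i$ is heavy at time $s$, say with $\sigma_i(s)>0$, and that $\sigma_{i+j}\le0$ on $[s,s+t]$, where $1\le j<N$ and $4N\le t\le1/\eps$. Then
\begin{equation}\label{kill}
 W(s)-W(s+t)\ge c(\eps t)^j .
\end{equation}
To see this, let $X$ be the evolution of $\sigma^+(s)$ with killing on arrival at $i+j$. The difference $X-\sigma$ is nonnegative at time $s$, is nonnegative at $i+j$, and solves the forward equation at the other nodes. Hence $\sigma^+\le X$ and $W\le2\|X\|_1$. Now split $[s,s+t]$ into $j$ equal parts. In each part, each link's clock rings with probability at least $c\eps t$. So a walker from $i$ is killed with probability at least $c(\eps t)^j$, proving \eqref{kill}.

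Assume that on $[s,s+2\zeta/\eps]$ we have $W\ge1$ and that $W$ drops by less than $c_1\zeta^k=c_1\eta^{k'-1}$, with $c_1$ small. This drop is $o(\sqrt\eps)$. By \eqref{persist}, a node that is heavy at a time in the first half of the interval keeps its sign for a further time $|\log\eps|/(2N)$. If $i$ and $i+j$ are heavy with opposite signs at such a time, then \eqref{kill}, applied in both directions, forces $\min(j,N-j)\ge k'$.

For odd $N$ this is impossible. For even $N$ it means that, throughout the first half, there is exactly one heavy node of each sign and the two are antipodal. By continuity they cannot change. Then \eqref{kill} with $j=k$ and $t=\zeta/\eps$ gives a drop of $c\zeta^k$, a contradiction. Thus $W\le1$ after $C\zeta^{-k}$ such intervals, and $T(\eps)\le C\eps^{-1}\zeta^{1-k}$.

\step{Step 3: Conclusion.}
The two bounds identify $\gamma$, and Theorem \ref{thm:main} covers $\beta\ne1/\gamma$. For $\beta=1/\gamma$ we have $T((2n)^{-\beta})\le Cn(\log n)^{1-\gamma}\le n$ for large $n$, since $\gamma>1$. Consensus follows as before.
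\end{proof}

For four agents the threshold is $\beta=\frac23$. Taking $\frac23<\beta\le1$, we get an on--off schedule that spends infinite time in the strongly connected ring and does not achieve consensus. Adding the self-weights $g_{ii}=1-g_{i,i+1}$ puts it in the normalization of \cite{H}, so Theorem 1 of \cite{H} does not hold as stated.

The slowness of the ring is caused entirely by switching. If its weights are constant, with minimum $g\ge\eps$, then at time $1/g$ every walker is at the tail of the slowest link with probability at least $c$. The disagreement is thus halved in time $O(1/\eps)$.

By contrast, suppose that $G$ contains the reverse of each of its links, the two directions being allowed to fail separately. Then $\gamma=k:=\lceil\operatorname{diam}G/2\rceil$, and constant weights are already the worst case. Indeed, any two walkers can reach a common node within $k$ steps, so $T(\eps)\le C\eps^{-k}$. Conversely, the balls of radius $k-1$ around two nodes at maximal distance are disjoint. Give weight $1$ to the links inside each ball that point towards its center, and $\eps$ to all others. A walker leaves its center at rate $O(\eps)$, and by the gambler's ruin estimate each excursion exits the ball with probability $O(\eps^{k-1})$. Hence $T(\eps)\ge c\eps^{-k}$.

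For general graphs we have not settled the critical case $\beta=1/\gamma$, nor closed the subpolynomial gap in \eqref{main}. We also make no claim that $\gamma$ can be computed efficiently.

\begin{thebibliography}{99}
\bibitem{AABP} G. Amir, O. Angel, R. Baldasso and R. Peretz, Dynamical noise sensitivity for the voter model, arXiv:2111.12354.
\bibitem{AB} D. Angeli and P.-A. Bliman, Tight estimates for convergence of some non-stationary consensus algorithms, arXiv:0706.0630.
\bibitem{BCGR} M. Bentaibi, L. Caravenna, J.-P. A. Gauthier and F. Rossi, Consensus in multiagent systems under communication failure, arXiv:2410.10486.
\bibitem{BO} V. Blondel and A. Olshevsky, How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard, arXiv:1202.3167.
\bibitem{BV} J. Brody and E. Verbin, The coin problem and pseudorandomness for branching programs, Proc. IEEE FOCS, 2010.
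\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
\bibitem{FGO} N. Fijalkow, H. Gimbert and Y. Oualhadj, Deciding the value 1 problem for probabilistic leaktight automata, Proc. LICS, 2012.
\bibitem{H} J. Haskovec, A note on the consensus finding problem in communication networks with switching topologies, arXiv:1405.0971.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Trans. Automat. Control 58 (2013).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{MG} S. Martin and A. Girard, Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights, arXiv:1105.2755.
\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, Proc. IEEE CDC, 2004.
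\bibitem{RB} W. Ren and R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies, IEEE Trans. Automat. Control 50 (2005).
\bibitem{Simon} I. Simon, Factorization forests of finite height, Theoret. Comput. Sci. 72 (1990), 65--94.
\end{thebibliography}

\end{document}
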